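# Independent Dirichlet priors can be inconsistent when censoring is replaced by a smooth map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the distributions of two independent bounded lifetimes $X,Y$ have independent Dirichlet process priors. Right censored data are known to give a consistent posterior. We ask what happens when one observes $T(X,Y)$ instead, where $T$ has continuous positive partial derivatives. For base measures with positive continuous densities, and bounded true densities, we show that the posterior concentrates on the solutions of a convex entropy problem for random trees. It is inconsistent, even for the law of $T(X,Y)$, whenever one true support ends before that of its base measure. It is also inconsistent on an $L_1$-open dense set of truths with a given density bound. For sums on the circle with uniform base measures we find the limit explicitly: if only sums are observed, it is the prior guess.

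## 1 Introduction

Susarla and Van Ryzin (1976) brought the Dirichlet process $D_\alpha$ of Ferguson (1973) to right censored data. Here a lifetime $X\sim P$ and an independent censoring time $Y\sim Q$ are seen through the map $T(x,y)=(\min(x,y),1\{x<y\})$. Ghosh and Ramamoorthi (1995) considered the prior $D_{\alpha_1}\times D_{\alpha_2}$ for $(P,Q)$. They argued that the law $H$ of $T(X,Y)$ is then a Dirichlet process, so that its posterior is consistent, and they recovered $P$ from $H$ by continuity.

The first step makes no use of the form of $T$. It is natural to ask whether independent Dirichlet priors learn the law of the observations for other maps as well.

That step is in fact incorrect. If $\alpha_1$ and $\alpha_2$ are Lebesgue measure on $[0,1]$, an uncensored observation has prior subdensity $1-z$. The common value of two tied uncensored observations has subdensity $(1-z)(2-z)/4$. Under a Dirichlet process these would be proportional. Consistency under right censoring is nevertheless true; see Ghosh, Ramamoorthi and Srikanth (1999) and Kim and Lee (2001). We show that it typically fails for smooth increasing maps, including $x+y$ and smooth approximations to $\min(x,y)$.

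The closest earlier negative results concern a single Dirichlet process. Doss (1985) and Diaconis and Freedman (1986) treat location problems, which are sums with one constant summand. Pruitt (1988) gave an example under bivariate censoring, simplified by Ghosh, Hjort, Messan and Ramamoorthi (2006), in which the unobserved values are all distinct. For deconvolution with a known error density there are positive results, such as Gao and van der Vaart (2016) and Rousseau and Scricciolo (2023).

With two Dirichlet processes, distinct observations can share an $X$ or a $Y$. These hidden ties dominate the posterior and join the observations into trees. Our entropy functional has the form of the rate function of Dembo, Mörters and Sheffield (2005) for Markov chains indexed by random trees, and our upper bound borrows their exponential tilting. Their theorem assumes finitely many types and offspring laws with all exponential moments. We have a continuum of types and geometric offspring, and must condition on the exact data.

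Throughout, the base measures have positive continuous densities on compact sets and the true densities are bounded. Section 2 locates the limit of the posterior. Section 3 computes it for sums on the circle with uniform base measures. Section 4 proves inconsistency for increasing maps on a rectangle. All the results allow additional direct samples from $P$ and $Q$, of sizes proportional to the main sample, so the failure is not due to a lack of identifiability.

## 2 The limit of the posterior

Let $X_i\sim P$ on $\mathcal X_1$ and $Y_i\sim Q$ on $\mathcal X_2$ be independent, and let $Z_i=T(X_i,Y_i)$ have law $H$ on $\mathcal Z$. The data at stage $n$ are $Z_1,\dots,Z_n$, together with $n_1$ further independent observations from $P$ and $n_2$ from $Q$. We call the latter *direct* and assume $n_j/n\to\rho_j\in[0,\infty)$. The case $n_1=n_2=0$ is allowed.

The prior is $D_{\alpha_1}\times D_{\alpha_2}$, and $M_j=\alpha_j(\mathcal X_j)$. "Almost surely" refers to the true pair $(P_0,Q_0)$. Spaces of measures carry the weak topology. Our conditions are as follows.

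**C1** *One of two cases holds. In the* interval case, *$\mathcal X_j=[0,a_j]$, $T$ is continuously differentiable with both partial derivatives strictly positive on the closed rectangle, and $\mathcal Z=[T(0,0),T(a_1,a_2)]$. In the* circle case, *$\mathcal X_1=\mathcal X_2=\mathcal Z=\mathbb R/\mathbb Z$ and $T(x,y)=x+y$.*

**C2** *Each $\alpha_j$ has a continuous, strictly positive density on $\mathcal X_j$.*

**C3** *$P_0$ and $Q_0$ have bounded densities.*

The true law $H_0$ of $Z_i$ then has a bounded density $h$. Put $\eta=\int h\log h$.

Let $S$ be the disjoint union of the two *sides* $\mathcal X_1$ and $\mathcal X_2$. Let $\alpha$ be the measure on $S$ with restrictions $\alpha_1,\alpha_2$, and $R$ the measure with restrictions $\rho_1P_0,\rho_2Q_0$. Let $E$ be the set of ordered pairs $(s,t)$ from opposite sides. We call $s$ the parent and $t$ the child. The *label* $T(s,t)$ is $T$ evaluated with the $\mathcal X_1$ member first. For a measure $m$ on $S$, write $m\otimes\alpha$ for the restriction of $m\times\alpha$ to $E$. Integrals over a child $t$ run over the side opposite to $s$.

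Let $g(s,\cdot)$ be the density of the image of $\alpha$ under $T(s,\cdot)$. On the set where $T(s,t)=z$ is solvable, the solution $t$ is unique, $t$ and $g$ are continuous in $(s,z)$, and $g\ge g_0$ for a constant $g_0>0$. Elsewhere $g=0$.

For a finite measure $\nu$ on $E$, let $m$ be its parent marginal, $u$ its child marginal, and $w=u+R$. Define
$$I(\nu)=\int\log r\,d\nu\qquad\text{if }\ \nu=r\cdot(m\otimes\alpha),$$
and $I(\nu)=\infty$ if there is no such density $r$. We choose $r$ so that $\int r(s,t)\alpha(dt)=1$ for every $s$. Define also
$$\varphi(a,b)=(a+b)\log(a+b)-a\log a-b\log b,\qquad 
\Phi(m,w)=\int\varphi\Big(\frac{dm}{d\lambda},\frac{dw}{d\lambda}\Big)d\lambda,$$
where $\lambda$ is any dominating measure. The function $\varphi$ is homogeneous, concave and nondecreasing in each argument. Our functional is
$$J(\nu)=I(\nu)-\Phi(m,w).$$

**Lemma 1** *Let $\psi$ range over the continuous functions on $E$ with $\int e^{\psi(s,t)}\alpha(dt)=1$ for all $s$. Let $\theta$ range over the continuous functions from $S$ to $(0,1)$. Then*
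$$I(\nu)=\sup_\psi\int\psi\,d\nu,\qquad -\Phi(m,w)=\sup_\theta\Big\{\int\log\theta\,dm+\int\log(1-\theta)\,dw\Big\}.$$
*Hence $I$ and $-\Phi$ are convex, subadditive and lower semicontinuous. Moreover, $\Phi$ is continuous in total variation.*

**Proof.** By homogeneity take $\nu$ to be a probability. The Donsker–Varadhan formula gives
$$I(\nu)=\sup_{f\in C(E)}\Big\{\int f\,d\nu-\log\int e^f\,d(m\otimes\alpha)\Big\}.$$
By Jensen's inequality, replacing $f$ by $\psi=f-\log\int e^{f(s,t)}\alpha(dt)$ does not decrease the expression in braces. This gives the first formula.

Next, $-\varphi(a,b)=\sup_{0<\theta<1}\{a\log\theta+b\log(1-\theta)\}$. Restricting $\theta$ to $[\epsilon,1-\epsilon]$ changes this supremum by at most $(a+b)|\log(1-\epsilon)|$ and makes it Lipschitz in $(a,b)$. This proves continuity in total variation. The second formula follows on approximating the restricted maximizer by continuous functions in $L_1(m+w)$. ∎

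Let $\mathcal A$ be the compact convex set of probabilities $\nu$ on $E$ with $\nu T^{-1}=H_0$. It contains $P_0\times Q_0$, where $J$ is finite. Thus $J$ has a finite minimum $J^*$ on $\mathcal A$, attained on a compact convex set $\mathcal M$. For any probability $\nu$ on $E$, define the probabilities
$$P_\nu=\frac{(m+w)|_{\mathcal X_1}}{1+\rho_1},\qquad Q_\nu=\frac{(m+w)|_{\mathcal X_2}}{1+\rho_2},\qquad H_\nu=(P_\nu\times Q_\nu)T^{-1}.$$

**Theorem 1** *Assume C1–C3. All versions of the posterior agree almost surely. Almost surely, the posterior probability of every neighbourhood of $\{(P_\nu,Q_\nu):\nu\in\mathcal M\}$ tends to $1$.*

A minimizer $\nu$ reproduces $H_0$ exactly, but it may make $X$ and $Y$ dependent. The posterior retains only its marginals, so $H_\nu$ need not equal $H_0$.

For the proof we use the partition description of Dirichlet samples (Blackwell and MacQueen, 1973; Antoniak, 1974; Lo, 1984). Group the $n+n_1$ draws from $P$ and the $n+n_2$ draws from $Q$ into blocks $v$ of equal values. Let block $v$ have size $d_v$ and value $s_v$. The joint prior law of the blocks and values is
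$$C_n^{-1}\prod_v(d_v-1)!\,\alpha(ds_v),\qquad C_n=\prod_{j=1}^2\frac{\Gamma(M_j+n+n_j)}{\Gamma(M_j)}.\tag{1}$$

Form a bipartite multigraph whose vertices are the blocks, with edge $i$ joining the blocks of $X_i$ and $Y_i$. Each direct observation puts a *mark* on its block. Suppose a component has more edges and marks, taken together, than vertices. Its data are then a $C^1$ function of fewer variables, and so lie in a Lebesgue null set. Call a graph *admissible* if it has no such component. Its components are then of three sorts:

(a) a tree with one mark, possibly a single vertex;

(b) an unmarked tree;

(c) an unmarked graph with exactly one cycle.

Root a component of sort (a) at its mark, and one of sort (b) by any fixed rule. Orient their edges away from the root. In sort (c), orient the cycle consistently and the other edges away from it. Every vertex other than a root now has one parent. If $v$ has $c_v$ children, then $(d_v-1)!=c_v!$, except at an unmarked root, where it is $(c_v-1)!$.

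Let $\nu_n$ be the empirical distribution of the $n$ pairs (parent value, child value). Let $R_n$ put mass $1/n$ at each direct observation. Then $R_n\to R$ almost surely, and $\nu_nT^{-1}$ is the empirical distribution of the $Z_i$.

For a bounded function $F\ge0$ of the graph and its values, consider the measure $B\mapsto \mathbb E[F;\ \text{data}\in B]$ under (1). Take the Lebesgue density of its absolutely continuous part, multiply by $C_n/n!$, and divide by the product of the densities of $\alpha$ at the direct observations. Call the result $L_n(F)$. By a triangular change of variables, an admissible forest contributes to $L_n(1)$ the amount
$$\frac1{n!}\prod_v(d_v-1)!\int\prod_{i=1}^ng(s_{p(i)},Z_i)\prod_{\text{unmarked roots}}\alpha(ds_v).\tag{2}$$
Here $p(i)$ is the parent end of edge $i$, and the values are computed recursively from the roots and the labels $Z_i$.

The forest of $n$ disjoint unmarked edges and isolated marks shows that $L_n(1)>0$ almost everywhere. So the true law of the data is dominated by the prior predictive law. This proves the first assertion of Theorem 1, and gives
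$$\mathbb E[F\mid\text{data}]=L_n(F)/L_n(1)\quad\text{almost surely}.\tag{3}$$

For $\psi,\theta$ as in Lemma 1 put
$$\ell(\nu,R)=\int\{\psi(s,t)+\log\theta(s)+\log(1-\theta(t))\}\,d\nu+\int\log(1-\theta)\,dR.$$
Thus $J(\nu)=\sup_{\psi,\theta}\ell(\nu,R)$.

**Lemma 2** *For each $\psi,\theta$, almost surely $\limsup n^{-1}\log L_n\big(e^{n\ell(\nu_n,R_n)}\big)\le\eta$.*

**Proof.** Write $F=e^{n\ell(\nu_n,R_n)}$. For almost all values of the direct observations, (1) gives
$$\int L_n(F)\,dz_1\cdots dz_n\le\frac1{n!}\sum_{\text{admissible}}\ \prod_v(d_v-1)!\int F\prod_{\text{unmarked }v}\alpha(ds_v).\tag{4}$$
Each summand factors over components. We bound the total weight of the components that use a specified set of $k$ edges.

Consider the branching process in which an individual of value $s$ has $c$ children with probability $(1-\theta(s))\theta(s)^c$. The children have independent values with law $e^{\psi(s,t)}\alpha(dt)$. Let $p_k(s)$ be the probability that the tree started at $s$ has exactly $k$ edges.

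The factor $\prod c_v!$ counts the orderings of the children at every vertex, and an ordered tree with $k$ edges has $k!$ distinct numberings of its edges. Hence the components of sort (a) at a mark of value $s$ have total weight $k!\,p_k(s)$. Those of sort (b) have total weight at most $Ck!$, because $\alpha$ is finite and the missing factor $1-\theta$ at the root is bounded below.

In a component of sort (c), detach one cycle edge from its parent $v$ and attach it to a new root on the same side. This produces a rooted tree, and at most $k$ components produce the same one. The factor $\prod c_v!$ changes by a factor of at most $k$. Since $\psi$ and $\log\theta$ are bounded, integrating out the value of the new root changes the integral by a bounded factor. So sort (c) has total weight at most $Ck^2k!$, after enlarging $C$.

By the exponential formula, the right side of (4) is at most the coefficient of $x^n$ in
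$$\prod_{\text{marks }s}\Big(\sum_kp_k(s)x^k\Big)\exp\Big(2C\sum_kk^2x^k\Big).$$
For every $0<x<1$, this coefficient is at most $x^{-n}\exp(2C\sum k^2x^k)$. The true expectation of $L_n(F)/\prod h(Z_i)$ is therefore at most $e^{o(n)}$. Now apply Markov's inequality, the Borel–Cantelli lemma, and the strong law for $\log h(Z_i)$. ∎

**Lemma 3** *Almost surely $\liminf n^{-1}\log L_n(1)\ge\eta-J^*$.*

**Proof.** Fix $\nu\in\mathcal M$. We write $\nu$ as the mean edge measure of a family of finite trees, and then count forests built from such trees.

*Step 1: a branching process.* Fix $0<\epsilon_0<1$. Let $\mu$ be $1-\epsilon_0$ times the density with respect to $w$ of the absolutely continuous part of $m$. Put $\theta=\mu/(1+\mu)$ and $\sigma=m-\mu w\ge0$.

Let an individual of value $s$ have $c$ children with probability $(1-\theta(s))\theta(s)^c$, so that the mean number is $\mu(s)$. Their values are independent with law $r(s,t)\alpha(dt)$. Define a finite measure $\Lambda$ on ordered trees of two kinds.

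- In the first kind, the root value has measure $R$ and every individual reproduces as above.
- In the second kind, the root value has measure $\sigma$ and the root has exactly one child, drawn from $r(s,t)\alpha(dt)$. All other individuals reproduce as above.

Let $A$ be the positive linear map that takes the mean parent measure of one generation of edges to that of the next. Then
$$Am=\mu u\le(1-\epsilon_0)m,\qquad m=\sigma+\mu R+Am.$$
Hence $m=\sum_{i\ge0}A^i(\sigma+\mu R)$. It follows that the $\Lambda$-integral of the counting measure of the edges is exactly $\nu$. In particular, the number $k$ of edges satisfies $\int k\,d\Lambda=1$. The individuals that reproduce geometrically have mean measure $u+R=w$.

Given its kind and root value, a tree is determined by its shape and its labels $z_e$. Their conditional density, with respect to counting measure times Lebesgue measure, is $e^VG$, where
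$$G=\prod_{e=(s,t)}g(s,z_e),\qquad V=\sum_{e=(s,t)}\log r(s,t)+\sum_v\{\log(1-\theta(s_v))+c_v\log\theta(s_v)\}.$$
The last sum runs over the individuals that reproduce geometrically. Its terms are nonpositive, and $\log r\in L_1(\nu)$. Thus $V$ is integrable, with
$$\int V\,d\Lambda=I(\nu)-\Phi(\mu w,w).$$
As $\epsilon_0\downarrow0$ this tends to $J^*$, since $\varphi(a,0)=0$. It is therefore enough to prove the lemma with $\int V\,d\Lambda$ in place of $J^*$, for fixed $\epsilon_0$.

*Step 2: finitely many types.* Fix a small $\epsilon>0$. Let $K$ be the set of trees with at most $N$ edges whose non-root values are at least $1/N$ from the endpoints of their sides. The second restriction is void on the circle. Choose $N$ so that
$$\int_{K^c}(1+k+|V|)\,d\Lambda<\epsilon.$$

Cut $\mathcal Z$ into bins of common length $\delta$, and cut $S$ into nondegenerate intervals of length at most $\delta$. The *class* $\kappa$ of a tree consists of its kind and the interval containing its root. Its *type* $\gamma$ consists of its class, its shape and the bins of its labels. Put
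$$\lambda_\gamma=\Lambda(K\cap\gamma),\qquad\lambda_\kappa=\Lambda(K\cap\kappa).$$
Retain only the types with $\lambda_\gamma>0$, and let $k_\gamma$ be the number of edges in type $\gamma$.

For each shape, the root values and labels of trees in $K$ form a compact set. On a neighbourhood of this set, the recursion for the values is solvable and $G$ is continuous and positive. So, for small $\delta$, every choice of root value and labels consistent with a retained type $\gamma$ gives a tree, and
$$G_\gamma\le G\le e^{\epsilon k_\gamma}G_\gamma$$
for a constant $G_\gamma>0$. If $\kappa$ denotes the class of $\gamma$, Jensen's inequality gives
$$\int_{K\cap\gamma}V\,d\Lambda\ge\lambda_\gamma\log\frac{\lambda_\gamma}{\Lambda(\kappa)\,\delta^{k_\gamma}e^{\epsilon k_\gamma}G_\gamma}.$$
Sum over $\gamma$, using $\sum\lambda_\gamma k_\gamma\le1$ and $\sum_\kappa\lambda_\kappa\log(\Lambda(\kappa)/\lambda_\kappa)\le\Lambda(K^c)$. We obtain
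$$\sum_\gamma\lambda_\gamma\log\frac{\lambda_\kappa\delta^{k_\gamma}G_\gamma}{\lambda_\gamma}\ge-\int V\,d\Lambda-2\epsilon.\tag{5}$$

*Step 3: counting forests.* Take $N_\gamma=\lfloor(1-\epsilon)n\lambda_\gamma\rfloor$ copies of each type, and let $N_\kappa$ be the number of copies in class $\kappa$. Arrange the copies in each class in a sequence. This can be done in $\prod N_\kappa!/\prod N_\gamma!$ ways.

For a class of the first kind, plant the sequence at the first $N_\kappa$ direct observations in its root interval. Almost surely there are enough of them for large $n$. For a class of the second kind, merge all the roots into one unmarked vertex, which we call a *hub*. Its value ranges over the root interval.

Let $n_b$ be the number of $Z_i$ in bin $b$, and $h_b=H_0(b)$. Write $n_b-n_b'$ for the number of planted edges that need a label in $b$, and put $n'=\sum n'_b$. Since the mean edge measure of $\Lambda$ is $\nu$, almost surely $n_b'/n\to l_b$, where
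$$\epsilon h_b\le l_b\le h_b\le\|h\|_\infty\delta,\qquad l:=\sum_bl_b=1-(1-\epsilon)\sum_\gamma\lambda_\gamma k_\gamma\in[\epsilon,2\epsilon].\tag{6}$$
Bins with $h_b=0$ are neither occupied nor needed. So, for large $n$, observations can be assigned to the planted edges in $\prod_bn_b!/n_b'!$ ways.

Attach the $n'$ remaining observations as leaves to at most two more hubs. On the circle, one hub with any value will do. In the interval case, Borel–Cantelli shows that eventually all of $Z_1,\dots,Z_n$ lie in $[T(n^{-3},0),T(a_1,a_2-n^{-3})]$. Attach the remaining observations that do not exceed $T(0,a_2)$ to a hub in $[0,n^{-3}]\subset\mathcal X_1$. Attach the others to a hub in $[a_2-n^{-3},a_2]\subset\mathcal X_2$. These leaves have at least $n'!\,2^{-n'}$ orderings, and each has $g\ge g_0$.

We have constructed distinct ordered forests with numbered edges and a bounded number of numbered hubs. To recover one of them from its graph, one chooses the hubs and orders the children. So each graph arises at most $n^{O(1)}\prod(d_v-1)!$ times. The allowed hub values have $\alpha$-measure at least $n^{-O(1)}$. By (2),
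$$L_n(1)\ge n^{-O(1)}\,\frac{\prod_\kappa N_\kappa!}{\prod_\gamma N_\gamma!}\ \prod_\gamma G_\gamma^{N_\gamma}\ \frac{\prod_bn_b!}{n!}\ \frac{n'!}{\prod_bn_b'!}\Big(\frac{g_0}2\Big)^{n'}.$$
By Stirling's formula, $\liminf n^{-1}\log L_n(1)$ is at least
$$(1-\epsilon)\sum_\gamma\lambda_\gamma\log\frac{\lambda_\kappa G_\gamma}{\lambda_\gamma}+\sum_bh_b\log h_b+\sum_bl_b\log\frac l{l_b}+l\log\frac{g_0}2.$$
By (5) and (6), this is at least
$$-(1-\epsilon)\Big(\int V\,d\Lambda+2\epsilon\Big)+\sum_bh_b\log\frac{h_b}\delta+l\log\frac{g_0\,l}{2\|h\|_\infty}.$$
Since $h$ is bounded, the middle sum tends to $\eta$ as $\delta\to0$. Let $\delta\to0$ and then $\epsilon\to0$ along sequences. ∎

**Proof of Theorem 1.** Let $O$ be an open neighbourhood of $\mathcal M$. For some $\epsilon>0$ we have $J>J^*+2\epsilon$ on the compact set $\mathcal A\setminus O$. By Lemma 1, there are finitely many functionals $\ell_i$ such that $\mathcal A$ is contained in the open set
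$$O'=O\cup\bigcup_i\{\nu:\ell_i(\nu,R)>J^*+2\epsilon\}.$$
The image of the complement of $O'$ under $\nu\mapsto\nu T^{-1}$ is compact and does not contain $H_0$. So, for large $n$, every $\nu_n$ compatible with the data lies in $O'$. As $R_n\to R$, for large $n$ the event $\nu_n\notin O$ forces $\ell_i(\nu_n,R_n)>J^*+\epsilon$ for some $i$.

By (3) and Lemmas 2 and 3,
$$\mathbb E\big[e^{n\ell_i(\nu_n,R_n)}\mid\text{data}\big]\le e^{nJ^*+o(n)}.$$
Hence the posterior probability of $\nu_n\notin O$ is almost surely at most $e^{-n\epsilon+o(n)}$. Countably many $O$ suffice, so one null set serves for all.

Given all the latent values, $P$ and $Q$ are Dirichlet processes. For continuous $f$, the conditional variance of $\int f\,dP$ is at most $\|f\|_\infty^2/n$. Its conditional mean is $\int f\,dP_{\nu_n}+o(1)$, uniformly in the latent values. The same holds for $Q$. Continuity of $\nu\mapsto(P_\nu,Q_\nu)$ completes the proof. ∎

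## 3 Uniform base measures on the circle

In this case the minimization can be carried out explicitly. Let $\tau\in(0,1)$ be the unique solution of
$$M_1\tau(\tau+\rho_2)=M_2(1-\tau)(1-\tau+\rho_1),\tag{7}$$
and put
$$\beta_1=\frac{1-\tau}{1-\tau+\rho_1},\qquad\beta_2=\frac\tau{\tau+\rho_2}.$$

**Theorem 2** *In the circle case, let $\alpha_j$ be $M_j$ times Lebesgue measure and assume C3. Let $p_k,q_k$ be the Fourier coefficients of $P_0,Q_0$. Almost surely the posterior converges to the point mass at the pair $(P_\infty,Q_\infty)$ whose coefficients, for $k\ne0$, are*
$$\hat P_\infty(k)=p_k\,\frac{1-\beta_1+\beta_1(1-\beta_2)|q_k|^2}{1-\beta_1\beta_2|p_kq_k|^2},\qquad
\hat Q_\infty(k)=q_k\,\frac{1-\beta_2+\beta_2(1-\beta_1)|p_k|^2}{1-\beta_1\beta_2|p_kq_k|^2}.\tag{8}$$
*The posterior of $P$, of $Q$, or of $H$ is consistent if and only if the corresponding true distribution is uniform. If $\rho_1=\rho_2=0$, then $P_\infty$ and $Q_\infty$ are uniform whatever $P_0$ and $Q_0$ are.*

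**Proof.** Let $\nu\in\mathcal A$ have $J(\nu)<\infty$, and put $a=m(\mathcal X_1)$. Let $D\ge0$ be the mutual information under $\nu$ between the parent and the label. Then
$$I(\nu)=D+\eta-a\log M_2-(1-a)\log M_1.$$
Jensen's inequality on each side gives
$$\Phi(m,w)\le\varphi(a,1-a+\rho_1)+\varphi(1-a,a+\rho_2).\tag{9}$$
For $0<a<1$, equality holds exactly when $m$ and $w$ are proportional on each side. The resulting lower bound for $J(\nu)$ is strictly convex in $a$, with derivative
$$\log\frac{M_1a(a+\rho_2)}{M_2(1-a)(1-a+\rho_1)}.$$
It is therefore smallest at $a=\tau$.

This smallest value is attained exactly when the label is independent of the parent and $m$ has restrictions $\tau P$ and $(1-\tau)Q$, for probabilities $P,Q$ satisfying
$$P=(1-\beta_1)P_0+\beta_1H_0*\check Q,\qquad Q=(1-\beta_2)Q_0+\beta_2H_0*\check P.\tag{10}$$
Here $\check P$ is the image of $P$ under $x\mapsto-x$. Equations (10) express the proportionality of $m$ and $w$, and they imply $(P_\nu,Q_\nu)=(P,Q)$.

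The right sides of (10) define a continuous affine self-map of a compact convex set, so a solution exists. For $k\ne0$ we have $|p_k|,|q_k|<1$. Taking Fourier coefficients in (10) and eliminating one unknown then gives (8), so the solution is unique. Theorem 1 now gives the convergence.

In the first fraction of (8), the numerator is nonnegative and the denominator exceeds it by
$$\beta_1\{1-(1-\beta_2)|q_k|^2-\beta_2|p_kq_k|^2\}>0.$$
So this fraction lies in $[0,1)$, and by symmetry so does the second. Every nonzero coefficient with $k\neq0$ of $P_0$, $Q_0$ or $H_0$ is thus strictly shrunk. If $\rho_1=\rho_2=0$, then $\beta_1=\beta_2=1$ and both fractions vanish. ∎

**Remark 1** *Deconvolution with a separate sample of errors is the case $\rho_1=0<\rho_2$. Here $P_0$ is identified if no $q_k$ vanishes. With equal sample sizes and $M_1=M_2$, (7) gives $\tau=1/3$. The posterior then multiplies $p_k$ by $3|q_k|^2/(4-|p_kq_k|^2)$.*

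## 4 Inconsistency for increasing maps

We now take the interval case. It covers the sum $x+y$. For every $\epsilon>0$ it also covers $-\epsilon\log(e^{-x/\epsilon}+e^{-y/\epsilon})$, which is within $\epsilon\log2$ of $\min(x,y)$.

The main fact is that a minimizer uses every possible label at every value that it reaches. To prove it we need an identity. If $I(\nu)<\infty$ and $\omega:\mathcal Z\to[0,1]$ is measurable, then the definition of $I$ gives
$$I(\omega(T)\nu)=\int\omega(T)\log\{\omega(T)r\}\,d\nu-\int\bar\omega\log\bar\omega\,dm<\infty,\tag{11}$$
where $\bar\omega(s)=\int\omega(T(s,t))r(s,t)\alpha(dt)$.

**Lemma 4** *If $\nu\in\mathcal M$, then the measure $h(T)\cdot((m+w)\otimes\alpha)$ is absolutely continuous with respect to $\nu$.*

**Proof.** The label density $\tilde h$ of $\nu+(m+w)\otimes\alpha$ satisfies $\tilde h\ge h$. Put $\omega=h/\tilde h$, with $0/0=0$, and
$$\nu'=\omega(T)\cdot\{\nu+(m+w)\otimes\alpha\}.$$
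Then $\nu'\in\mathcal A$, and $I(\nu')<\infty$ by (11) and subadditivity. Let $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\nu'$. Use primes and the subscript $\epsilon$ for the quantities attached to $\nu'$ and $\nu_\epsilon$. By convexity, both of the quotients
$$\epsilon^{-1}\{I(\nu_\epsilon)-I(\nu)\},\qquad\epsilon^{-1}\{\Phi(m,w)-\Phi(m_\epsilon,w_\epsilon)\}$$
are bounded above. Their sum is nonnegative, so neither can tend to $-\infty$ as $\epsilon\downarrow0$.

Put $b(s)=\int\omega(T(s,t))\alpha(dt)$, so that $m'\ge bw$. Suppose some set $A\subset\{b>0\}$ has $m(A)=0<w(A)$. Monotonicity and homogeneity of $\varphi$ give
$$\Phi(m_\epsilon,w_\epsilon)\ge(1-\epsilon)\Phi(m,w)+\int_A\varphi(\epsilon b,1-\epsilon)\,dw.$$
On $A$ we have $\varphi(\epsilon b,1-\epsilon)/\epsilon\to\infty$. By Fatou's lemma the second quotient tends to $-\infty$, which is impossible. Hence $w\ll m$ on $\{b>0\}$, and it remains to show that $h(T)\cdot(m\otimes\alpha)\ll\nu$.

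If this fails, there is a set $B$ with $(m\otimes\alpha)(B)>0$ on which $r=0$, $h(T)>0$ and $dm/d(m+m')>0$. Then $\nu'(B)>0$. Write $q_\epsilon=\epsilon\,dm'/dm_\epsilon$, so that $r_\epsilon=(1-q_\epsilon)r+q_\epsilon r'$. Using the convexity of $x\log x$ off $B$, and $r_\epsilon=q_\epsilon r'$ on $B$, we get
$$I(\nu_\epsilon)\le(1-\epsilon)I(\nu)+\epsilon I(\nu')+\epsilon\int_B\log q_\epsilon\,d\nu'.$$
Since $q_\epsilon\downarrow0$ on $B$, the first quotient tends to $-\infty$. This too is impossible. ∎

**Theorem 3** *Assume C1–C3 in the interval case. Suppose $P_0$ gives no mass to some neighbourhood of $a_1$, or $Q_0$ gives none to some neighbourhood of $a_2$. Let $z^*$ be the right endpoint of the support of $H_0$. Then there is $c>0$ such that, almost surely, the posterior probability of*
$$\{(P,Q):H(z^*,\infty)>c\}$$
*tends to $1$. In particular, the posteriors of $H$ and of $(P,Q)$ are inconsistent.*

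Thus the posterior becomes certain that a fixed fraction of future observations will exceed a level that no observation ever exceeds. This holds for all finite $\rho_1,\rho_2$, however large.

**Proof.** Let $\nu\in\mathcal M$, and let $S_\nu\subset S$ be the support of $m+w$. It has the following closure property:

$(*)$ If $s\in S_\nu$, $t$ is interior to the opposite side, and $T(s,t)\in\operatorname{supp}H_0$, then $t\in S_\nu$.

To see this, let $U$ be a small open interval around $t$. For all $s'$ near $s$, the set $T(s',U)$ contains a neighbourhood of $T(s,t)$. So $\int_Uh(T(s',t'))\alpha(dt')>0$, and Lemma 4 gives $u(U)>0$.

Let $x^*,y^*$ be the largest points of the supports of $P_\nu,Q_\nu$. Since $\nu T^{-1}=H_0$, we have $T(x^*,y^*)\ge z^*$. Suppose equality holds. By hypothesis $T(0,0)<z^*<T(a_1,a_2)$. So either $x^*>0$ and $y^*<a_2$, or $y^*>0$ and $x^*<a_1$. By symmetry assume the former.

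As $H_0$ has no atoms, its support contains points $z<z^*$ arbitrarily close to $z^*$. For such a $z$ close enough, there are $x\in(0,x^*)$ and $y\in(y^*,a_2)$ with
$$T(x,y^*)=z,\qquad T(x,y)=z^*.$$
Two applications of $(*)$ put first $x$ and then $y$ in $S_\nu$. This contradicts the definition of $y^*$.

Hence $T(x^*,y^*)>z^*$, and so $H_\nu(z^*,\infty)>0$ for every $\nu\in\mathcal M$. The map $(P,Q)\mapsto H(z^*,\infty)$ is lower semicontinuous. It therefore exceeds some $c>0$ on a neighbourhood of the compact set in Theorem 1, and that theorem gives the result. ∎

Matching the supports of the truth and the base measures does not remove the difficulty. Fix $B>\max(1/a_1,1/a_2)$. Let $\mathcal D_B$ be the set of pairs of densities on $\mathcal X_1,\mathcal X_2$ bounded by $B$, with the $L_1$ metric.

**Theorem 4** *Assume C1 and C2 in the interval case. There is an open dense subset of $\mathcal D_B$ at each point of which some weak neighbourhood of $H_0$ has posterior probability tending to $0$ almost surely. This subset contains pairs of smooth, strictly positive densities.*

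**Proof.** Let $\mathcal N$ be the set of truths in $\mathcal D_B$ for which $H_\nu=H_0$ for some $\nu\in\mathcal M$. Outside $\mathcal N$, the compact set $\{H_\nu:\nu\in\mathcal M\}$ does not contain $H_0$, and Theorem 1 gives the stated inconsistency.

By the proof of Theorem 3, $\mathcal N$ contains no pair whose first density vanishes near $a_1$. Such pairs are dense: mix the first density with a little of the uniform density, then truncate and renormalize. Smooth positive pairs are also dense. So it suffices to show that $\mathcal N$ is closed.

Let truths indexed by $i$ converge in $\mathcal D_B$ to $(P_0,Q_0)$. Denote the corresponding quantities by $h_i,R_i,J_i,J_i^*$. The $h_i$ are uniformly bounded, $h_i\to h$ in $L_1$, and $R_i\to R$ in total variation. We claim that
$$\limsup J_i^*\le J^*.\tag{12}$$

Take $\nu\in\mathcal M$ and put $\omega_i=\min(1,h_i/h)$ on $\{h>0\}$. Let $\nu_i'$ be the measure on $E$ with label density $(h_i-h)^+$ whose parent is $0\in\mathcal X_1$ for labels up to $T(0,a_2)$, and $a_2\in\mathcal X_2$ for the other labels. Then $\nu_i=\omega_i(T)\nu+\nu_i'$ has label density $h_i$, and $\nu_i\to\nu$ in total variation.

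By (11) and dominated convergence, $I(\omega_i(T)\nu)\to I(\nu)$. If one of the two parts of $\nu_i'$ has mass $\xi$, its value of $I$ is at most $\xi\log\{\|h_i\|_\infty/(g_0\xi)\}$. This tends to $0$, because $\xi\to0$. Subadditivity of $I$ and continuity of $\Phi$ now give $\limsup J_i(\nu_i)\le J^*$, which proves (12).

Finally, suppose each of these truths lies in $\mathcal N$, and choose a minimizer $\tilde\nu_i$ that shows this. Any subsequential weak limit $\tilde\nu$ lies in $\mathcal A$ and satisfies $H_{\tilde\nu}=H_0$. By Lemma 1, $J$ is jointly lower semicontinuous in $(\nu,R)$. So (12) gives $J(\tilde\nu)\le J^*$. Hence $\tilde\nu\in\mathcal M$ and $(P_0,Q_0)\in\mathcal N$. ∎

**Remark 2** *Some exceptional truths are unavoidable, because the posterior is consistent at the prior guess $P_0=\alpha_1/M_1$, $Q_0=\alpha_2/M_2$. Indeed, with $a=m(\mathcal X_1)$, Jensen's inequality gives $I(\nu)\ge-a\log M_2-(1-a)\log M_1$. Equality holds exactly when $r(s,\cdot)$ is constant for $m$-almost every $s$. Together with (9), this shows that the only minimizer is $\tau\,P_0\times Q_0+(1-\tau)\,Q_0\times P_0$. For general truths in the interval case, we have not determined whether the limit set in Theorem 1 is a single point.*

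## References

[1] ANTONIAK C.E. (1974) Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

[2] BLACKWELL D. and MACQUEEN J.B. (1973) Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

[3] DEMBO A., MÖRTERS P. and SHEFFIELD S. (2005) Large deviations of Markov chains indexed by random trees. *Ann. Inst. H. Poincaré Probab. Statist.* **41** 971–996.

[4] DIACONIS P. and FREEDMAN D.A. (1986) On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

[5] DOSS H. (1985) Bayesian nonparametric estimation of the median; Part II: Asymptotic properties of the estimates. *Ann. Statist.* **13** 1445–1464.

[6] FERGUSON T.S. (1973) A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[7] GAO F. and VAN DER VAART A. (2016) Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. *Electron. J. Stat.* **10** 608–627.

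[8] GHOSH J.K., HJORT N.L., MESSAN C. and RAMAMOORTHI R.V. (2006) Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* **136** 2297–2308. Also arXiv:2604.11819.

[9] GHOSH J.K. and RAMAMOORTHI R.V. (1995) Consistency of Bayesian inference for survival analysis with or without censoring. *Analysis of Censored Data*, IMS Lecture Notes–Monograph Series **27** 95–103.

[10] GHOSH J.K., RAMAMOORTHI R.V. and SRIKANTH K.R. (1999) Bayesian analysis of censored data. *Statist. Probab. Lett.* **41** 255–265.

[11] KIM Y. and LEE J. (2001) On posterior consistency of survival models. *Ann. Statist.* **29** 666–686.

[12] LO A.Y. (1984) On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12** 351–357.

[13] PRUITT R.C. (1988) An inconsistent Bayes estimate in bivariate survival curve analysis. Preprint 529, University of Minnesota.

[14] ROUSSEAU J. and SCRICCIOLO C. (2023) Wasserstein convergence in Bayesian and frequentist deconvolution models. arXiv:2309.15300.

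[15] SUSARLA V. and VAN RYZIN J. (1976) Nonparametric Bayesian estimation of survival curves from incomplete observations. *J. Amer. Statist. Assoc.* **71** 897–902.
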